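# NONLINEAR FACE-PRESERVING GENERATORS OF COMPLEMENTARITY FUNCTIONS CHARACTERIZE SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fischer–Burmeister function and the NCP functions of Lee, Hu and Chen are built from the expression $f(f^{-1}(|a|)+f^{-1}(|b|))$. We determine the cones to which this construction extends. Let $K$ be a proper cone in a finite-dimensional Euclidean space. Let $f$ be a bijection of $K+K^*$ that maps every face of $K$ and of $K^*$ onto itself and is continuous and nonlinear on every extreme ray. We prove that if the function generated by $f$ merely vanishes on all complementary pairs, then $K$ is a symmetric cone and $f$ is a Löwner operator on each irreducible summand. No self-duality, spectral decomposition, algebraic structure or differentiability is assumed. Since the Fischer–Burmeister function works on every symmetric cone, this characterizes symmetric cones.

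*2020 Mathematics Subject Classification.* 90C33, 17C20, 52A20, 39B52.

*Key words and phrases.* Complementarity function, Fischer–Burmeister, symmetric cone, Löwner operator.

## 1. Introduction

Let $V$ be a Euclidean space of dimension $n\ge1$. Let $K\subset V$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior, and let $K^*$ be its dual. Given $F:V\to V$, the conic complementarity problem asks for a point $x$ with

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

For $K=\mathbb R^n_+$ this is the nonlinear complementarity problem (NCP). Put

$$\mathcal C=\{(x,y)\in K\times K^*\mid \langle x,y\rangle=0\}.$$

A map $\phi:V\times V\to V$ is a *C-function* for $K$ if its zero set is $\mathcal C$. For $K=\mathbb R_+$ it is called an NCP function. A C-function turns (1.1) into the equation $\phi(x,F(x))=0$, or into the minimization of $\|\phi(x,F(x))\|^2$.

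The natural residual $x-\Pi_K(x-y)$, where $\Pi_K$ is the metric projection, is a C-function for every $K$. Another standard choice is the Fischer–Burmeister function $\sqrt{a^2+b^2}-(a+b)$ of [7], whose square is continuously differentiable. Lee, Hu and Chen [10] placed it in a large family. After normalizing $f$ to be an increasing bijection of $[0,\infty)$, their functions are

$$f\big(f^{-1}(|a|)+f^{-1}(|b|)\big)-\theta(a,b), \tag{1.2}$$

where $\theta(a,b)$ is $a+b$, or $\max(a,b)$, or $g(b)a+g(a)b$ with $g(0)=1$. All three choices of $\theta$ equal $a+b$ on complementary pairs. The choice $f(t)=t^{1/p}$ gives the generalized Fischer–Burmeister functions, and $f(t)=\ln(1+t)$ gives the example that motivates [10].

Much work has gone into carrying NCP functions over to other cones. The Fischer–Burmeister function was extended to the semidefinite cone by Tseng [16] and to all symmetric cones by Gowda, Sznajder and Tao [8]. See [14] for its generalized version on second-order cones, and [9] for Mangasarian's class. These extensions use the spectral decomposition of a Euclidean Jordan algebra. For non-symmetric cones, such as the power and exponential cones, substitute decompositions have been developed [11]. Formula (1.2), however, mentions neither a product nor a decomposition. It needs only an invertible map, so it makes sense on any cone. On which cones can it work?

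In this paper we answer this question for *generators*: bijections $f$ of $K+K^*$ that map each face of $K$ and of $K^*$ onto itself and are continuous and nonlinear on each extreme ray. Every proper cone has generators. Theorem 5.1 shows that the function built from some generator vanishes on $\mathcal C$ if and only if $K$ is symmetric. It also shows that the generators with this property are exactly the ones that act as Löwner operators on the irreducible summands. Thus the Jordan algebra in the known extensions is forced by the formula. In particular, the construction fails for the exponential cone, the non-quadratic power and $p$-order cones, and all non-simplicial polyhedral cones, even after a linear change of variables.

Symmetric cones have several earlier characterizations. The Koecher–Vinberg theorem [5] starts from self-duality and homogeneity. Araki [2] and Alfsen and Shultz [1] start from a spectral theory and assume, among other things, that its projections preserve extreme rays; see also [3]. Barnum and Hilgert [4] combine spectrality with a transitive symmetry group. Closest in spirit is Walsh's theorem [17] that a cone admitting a gauge-reversing map is symmetric. His map models $x\mapsto x^{-1}$ and reverses the order, whereas a generator need not respect the order in any way.

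The main new argument is in Section 3, where self-duality and a spectral theorem are extracted from a single nonlinear map. Section 4 passes from the spectral theorem to a Jordan product. The published versions of that step known to us need an extra hypothesis, so we prove the version required here.

## 2. Generators and three specific examples

Faces of a cone include $\{0\}$ and the cone itself. An *extreme vector* is a nonzero vector spanning an extreme ray. We use the following known facts.

- **(F1)** (Moreau) Each $w\in V$ is uniquely $x-y$ with $(x,y)\in\mathcal C$, and $x=\Pi_K(w)$. The map $\Pi_K$ is nonexpansive and is the gradient of $\frac12\|\Pi_K(\cdot)\|^2$.
- **(F2)** A proper cone is the convex hull of its extreme rays, and each unit extreme vector is a limit of unit vectors spanning exposed rays [15, §18].
- **(F3)** A cone is *symmetric*, meaning self-dual and homogeneous, if and only if it is the cone of squares of a Euclidean Jordan algebra on $V$ with associative inner product. It is then an orthogonal sum of irreducible symmetric cones [5, Chapter III].
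- **(F4)** In such an algebra, $(x,y)\in\mathcal C$ if and only if $\sqrt{x^2+y^2}=x+y$, and then $x$ and $y$ have a common Jordan frame [8, Proposition 6].

Put $D=K+K^*$ and $|x|_K=2\Pi_K(x)-x$. By (F1), both $|x|_K$ and $|y|_{K^*}$ lie in $D$. Moreover, $|x|_K=x$ for $x\in K$.

**Definition 2.1.** A *generator* for $K$ is a bijection $f:D\to D$ such that

(i) $f$ maps each face of $K$ and each face of $K^*$ onto itself;

(ii) on each extreme ray of $K$ and of $K^*$, the map $f$ is continuous and is not linear.

The function generated by $f$ is

$$\phi_f(x,y)=f\big(f^{-1}(|x|_K)+f^{-1}(|y|_{K^*})\big)-(x+y). \tag{2.1}$$

On the orthant, condition (i) holds whenever $f$ acts coordinate by coordinate. Note that $\phi_f$ vanishes on $\mathcal C$ exactly when $G=f^{-1}$ satisfies

$$G(x+y)=G(x)+G(y)\qquad\text{for all }(x,y)\in\mathcal C. \tag{2.2}$$

The same condition results if $x+y$ in (2.1) is replaced by any term that agrees with it on $\mathcal C$. Hence (2.2) is necessary for all three types in (1.2).

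Let $\Sigma=\{x+y\mid (x,y)\in\mathcal C\}$, which contains $K\cup K^*$. Denote by $\mathcal S$ the set of all maps $G:\Sigma\to V$ that satisfy (2.2) and send each face of $K$ and of $K^*$ into itself. If $\phi_f$ vanishes on $\mathcal C$ for some generator $f$, then $f^{-1}$, restricted to $\Sigma$, shows that the following condition holds.

> **(N)** For each extreme ray of $K$ or of $K^*$, some member of $\mathcal S$ is continuous and not linear on that ray.

**Proposition 2.2.** *The set $\mathcal S$ contains the identity and is closed under positive linear combinations and composition. If $r$ is a unit extreme vector of $K^*$, then $G(tr)=G_r(t)r$ for a function $G_r:\mathbb R_+\to\mathbb R_+$, and $G\mapsto G_r$ respects these operations. For $(x,r)\in\mathcal C$ and $t\ge0$,*

$$G(x+tr)=G(x)+G_r(t)r,\qquad \langle G(x),r\rangle=0. \tag{2.3}$$

*Proof.* Let $(x,y)\in\mathcal C$. Since $x$ lies in the face $K\cap y^\perp$, so does $G(x)$. Then $y$ lies in the face $K^*\cap G(x)^\perp$, and so does $G(y)$. Thus $(G(x),G(y))\in\mathcal C$. It follows that $G(\Sigma)\subset\Sigma$ and that compositions satisfy (2.2). The other assertions are immediate. $\square$

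**Example 2.3.** Let $K$ be symmetric, with irreducible summands $K_1,\dots,K_l$. Scale the Jordan product on each summand so that the primitive idempotents are the unit extreme vectors. Given functions $h_j:\mathbb R_+\to\mathbb R_+$ with $h_j(0)=0$, consider the Löwner operator

$$\sum_i\lambda_ir_i\longmapsto\sum_i h_{j(i)}(\lambda_i)\,r_i , \tag{2.4}$$

where the $r_i$ form a Jordan frame, $\lambda_i\ge0$ and $r_i\in K_{j(i)}$. A face containing $\sum\lambda_ir_i$ contains every $r_i$ with $\lambda_i>0$. Together with (F4), this shows that (2.4) belongs to $\mathcal S$.

If the $h_j$ are nonlinear homeomorphisms of $\mathbb R_+$, then (2.4) is a generator $f$, and $\phi_f$ vanishes on $\mathcal C$. For $h_j(t)=\sqrt t$, the function $\phi_f$ is the Fischer–Burmeister function, which is a C-function by (F4).

**Example 2.4.** The map $f(w)=\|w\|w$ is a generator for every proper cone. When $n\ge2$, its inverse violates (2.2) at any complementary pair of unit vectors.

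**Example 2.5.** Let $K_0$ be any proper cone.

(a) For $K=\mathbb R_+\times K_0$, the map $(t,w)\mapsto(t^2,w)$ belongs to $\mathcal S$. So nonlinearity on just one extreme ray does not force $K$ to be symmetric.

(b) For $K=K_0$ and $u\in\operatorname{int}K$, the map $w\mapsto w+\|w\|^2u$ satisfies (2.2) and is nonlinear on every ray. So the face condition cannot be deleted from the definition of $\mathcal S$.

## 3. Spectral decompositions produced by a generator

Throughout this section we assume (N). We begin with two scalar lemmas. The first is a local form of Pexider's equation. The second follows the Dedekind–Artin proof of the independence of characters.

**Lemma 3.1.** *Let $h:\mathbb R_+\to\mathbb R$ be continuous with $h(0)=0$. Let $O$ be a nonempty subset of a finite-dimensional space that is closed under positive linear combinations. Let $\ell$ be a linear functional with $\ell\ge0$ on $O$, and let $u_1,u_2\in\operatorname{span}O$ satisfy $\ell(u_1)\ell(u_2)\ne0$. Suppose that for each $o$ in the relative interior of $O$, the function*

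$$(\alpha,\beta)\mapsto h\big(\ell(o+\alpha u_1+\beta u_2)\big)$$

*is, near $(0,0)$, the sum of a function of $\alpha$ and a function of $\beta$. Then $h$ is linear.*

*Proof.* Let $o$ be a relative interior point. Then $u=\ell(o)>0$. The continuous function $k(s)=h(u+s)-h(u)$ satisfies $k(s+s')=k(s)+k(s')$ for all small $s,s'$. Hence $h$ is affine near $u$. Scaling $o$ produces every $u>0$, so $h$ is affine on $(0,\infty)$. Continuity at $0$ finishes the proof. $\square$

**Lemma 3.2.** *Let $\mathcal G$ be a set of functions $\mathbb R_+\to\mathbb R_+$ that is closed under positive linear combinations and composition. Suppose that it contains the identity and a continuous nonlinear function $h$ with $h(0)=0$. Then*

$$\Gamma=\{\gamma>0\mid h(\gamma s)=\gamma h(s)\text{ for all }s\ge0\}$$

*is a countable multiplicative group. If $t_0,\dots,t_k>0$ lie in distinct cosets of $\Gamma$, then the evaluations $g\mapsto g(t_i)$ are linearly independent on $\mathcal G$.*

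*Proof.* The set $\Gamma$ is a closed subgroup of $(0,\infty)$. It is proper because $h$ is nonlinear, so it is countable.

Suppose the evaluations are dependent, and take a relation involving the fewest points. After relabeling, it reads

$$g(t_0)=\sum_{j=1}^l\gamma_jg(t_j)\qquad(g\in\mathcal G),$$

with all $\gamma_j\ne0$. Here $l\ge1$, since $\mathcal G$ contains the identity. By minimality, $O=\{(g(t_1),\dots,g(t_l))\mid g\in\mathcal G\}$ spans $\mathbb R^l$. Applying the relation to $h\circ g$ gives

$$h\Big(\sum_j\gamma_js_j\Big)=\sum_j\gamma_jh(s_j)\qquad(s\in O).$$

If $l=1$, then $O\supset(0,\infty)$, so $t_0/t_1=\gamma_1\in\Gamma$. If $l\ge2$, then Lemma 3.1, applied to the first two coordinate directions, makes $h$ linear. Both conclusions are contradictions. $\square$

For $w\in V$, define

$$m(w)=\min\{\langle w,r\rangle\mid r\in K^*,\ \|r\|=1\}.$$

A unit vector attaining the minimum is called a *minimizer of $w$*. The function $m$ is continuous, concave and positively homogeneous, and it is positive exactly on $\operatorname{int}K$.

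Let $r\in K^*$ be a unit vector. We say that $x\in K$ *exposes* $r$ if $K^*\cap x^\perp=\mathbb R_+r$; in that case $r$ is extreme. We call $r$ an *eigenvector of $w$* if $w-\langle w,r\rangle r$ lies in $K$ and exposes $r$.

**Lemma 3.3.** *Every minimizer $r$ of a point $w\in\operatorname{int}K$ is an eigenvector of $w$.*

*Proof.* Put $x=w-m(w)r$, so that $\langle x,r\rangle=0$. For each unit vector $a\in K^*$ with $a\neq r$,

$$\langle x,a\rangle\ge m(w)\big(1-\langle r,a\rangle\big)>0. \qquad\square$$

The next proposition is the only place where $\mathcal S$ enters the geometry. It says that, along a normal line, a minimizer can in general only stay fixed or jump to an orthogonal direction.

**Proposition 3.4.** *Suppose that $x\in K$ exposes $z$. For all but countably many $t>0$ with $x+tz\in\operatorname{int}K$, each minimizer of $x+tz$ is equal to $z$ or orthogonal to $z$.*

*Proof.* For $t>0$, put

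$$O_t=\{(G(x),G_z(t))\mid G\in\mathcal S\}\subset V\times\mathbb R .$$

This set is closed under positive linear combinations. Call $t$ *free* if $(0,1)\in\operatorname{span}O_t$.

*Step 1: all but countably many $t$ are free.* If $t$ is not free, there is $b_t\in V$ with

$$G_z(t)=\langle b_t,G(x)\rangle\qquad\text{for all }G\in\mathcal S.$$

By (N), Lemma 3.2 applies to $\mathcal G=\{G_z\mid G\in\mathcal S\}$. If uncountably many $t$ were not free, we could choose $n+1$ of them in distinct cosets of $\Gamma$. The corresponding vectors $b_t$ would be linearly dependent, and hence so would the evaluations. This contradicts Lemma 3.2.

*Step 2: free values have the stated property.* Let $t$ be free, let $w=x+tz\in\operatorname{int}K$, and let $r$ be a minimizer of $w$. By Lemma 3.3, $r$ is extreme and $w=x'+t'r$ with $(x',r)\in\mathcal C$ and $t'>0$.

Define $\ell(v,\eta)=\langle v+\eta z,r\rangle$. Computing $\langle G(w),r\rangle$ from both decompositions of $w$ by (2.3) gives

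$$G_r(t')=\ell\big(G(x),G_z(t)\big)\qquad(G\in\mathcal S). \tag{3.1}$$

In particular $\ell\ge0$ on $O_t$. By (N), choose $H\in\mathcal S$ with $H_r$ continuous and nonlinear. Applying (3.1) to both $G$ and $H\circ G$ yields

$$H_r\big(\ell(v,\eta)\big)=\langle H(v),r\rangle+\langle z,r\rangle H_z(\eta)\qquad\big((v,\eta)\in O_t\big).$$

The right side is a function of $v$ plus a function of $\eta$. The span of $O_t$ contains $(0,1)$ and $(x,t)$, and hence also $(x,0)$. Since $H_r$ is not linear, Lemma 3.1 forces

$$0=\ell(x,0)\,\ell(0,1)=\langle x,r\rangle\langle z,r\rangle .$$

If $\langle x,r\rangle=0$, then $r=z$ because $x$ exposes $z$. Otherwise $r\perp z$. $\square$

**Proposition 3.5.** *The cone $K$ is self-dual.*

*Proof.* Let $x\in K$ expose $z$, and consider the concave function $\mu(t)=m(x+tz)$, which vanishes at $0$.

We first check that $\mu(t)>0$ for small $t>0$. Let $a\in K^*$ be a unit vector. If $\langle a,z\rangle>\frac12$, then $\langle x+tz,a\rangle>t/2$. On the compact set of the remaining $a$, the value $\langle x,a\rangle$ is bounded below by a positive constant.

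Thus $\{t>0\mid\mu(t)>0\}$ is an interval $(0,t^*)$. If $r$ is a minimizer of $x+tz$, then $\langle z,r\rangle$ is a supergradient of $\mu$ at $t$. By Proposition 3.4, $\mu$ has a nonnegative supergradient at a dense set of points of $(0,t^*)$. Hence it is nondecreasing there, and so $t^*=\infty$. Consequently

$$z=\lim_{t\to\infty}(x+tz)/t\in K.$$

By (F2), $K^*\subset K$. Condition (N) is symmetric in $K$ and $K^*$, so also $K\subset K^*$. $\square$

From now on $K=K^*$. For a face $E$ of $K$, let $m_E(w)$ be the minimum of $\langle w,r\rangle$ over the unit vectors $r\in E$, with $m_{\{0\}}=+\infty$.

**Lemma 3.6.** *Let $r_1,\dots,r_k$ be orthonormal eigenvectors of $w\in\operatorname{int}K$, and let $E=K\cap\{r_1,\dots,r_k\}^\perp$. For $s\in\mathbb R^k_+$, put $w(s)=w+\sum_i s_ir_i$. Then each $r_i$ is an eigenvector of $w(s)$, and*

$$m(w(s))=\min\big\{\langle w,r_1\rangle+s_1,\ \dots,\ \langle w,r_k\rangle+s_k,\ m_E(w)\big\}. \tag{3.2}$$

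*Proof.* Suppose that a vector exposes $r_i$. After we add to it an element of $K\cap r_i^\perp$, it still exposes $r_i$. This proves the first assertion. The inequality $\le$ in (3.2) is clear.

The concave function $M(s)=m(w(s))$ is differentiable almost everywhere. At a point of differentiability, $\partial_iM(s)=\langle r,r_i\rangle$ for every minimizer $r$ of $w(s)$. Apply Proposition 3.4 on each line parallel to the $i$-th axis. By Fubini's theorem, for almost every $s$ all the partial derivatives lie in $\{0,1\}$. At such a point, a minimizer either equals some $r_i$ or belongs to $E$. So (3.2) holds almost everywhere, and by continuity it holds everywhere. $\square$

Let $\mathcal E$ be the set of unit extreme vectors of $K$. A *frame* is an orthonormal subset of $\mathcal E$ whose sum $p$ satisfies $m(p)\ge1$.

**Proposition 3.7.** *All frames have the same sum $e$ and the same cardinality $\rho$. Moreover, $\langle e,a\rangle=1$ for every $a\in\mathcal E$.*

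*Proof.* Consider two frames, with sums $p,p'$ and cardinalities $k,k'$. Then $\langle p,p'\rangle\ge\max\{k,k'\}$, so

$$\|p-p'\|^2=k+k'-2\langle p,p'\rangle\le0.$$

Thus $p=p'$ and $k=k'$.

Next, we show that orthonormal eigenvectors $r_1,\dots,r_k$ of a point $w\in\operatorname{int}K$ extend to a frame. Let $E$ be as in Lemma 3.6.

*Case (1): $E=\{0\}$.* Take all $s_i$ equal to $R$ in (3.2), divide by $R$, and let $R\to\infty$. This gives $m(\sum r_i)=1$, so the $r_i$ form a frame.

*Case (2): $E\ne\{0\}$.* Take all $s_i\ge m_E(w)$. By (3.2), $w(s)$ has a minimizer $r_{k+1}\in E$. By Lemmas 3.3 and 3.6, the vectors $r_1,\dots,r_{k+1}$ are orthonormal eigenvectors of $w(s)$. Repeat the argument with $w(s)$. After at most $n$ steps we reach Case (1).

Finally, suppose that $x$ exposes $z$. By self-duality $x+z\in\operatorname{int}K$, and $z$ is an eigenvector of this point. Hence $z$ belongs to a frame, and $\langle e,z\rangle=1$. By (F2), this equality extends to all of $\mathcal E$. $\square$

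**Proposition 3.8.** *Let $w\in K$, and let $r_1,\dots,r_k\in\mathcal E$, with $k\ge0$, be orthonormal and orthogonal to $w$. Then they extend to a frame whose span contains $w$. Consequently, every element of $V$ lies in the span of a frame.*

*Proof.* We use downward induction on $k$. Put $q=\sum r_i$ and $E=K\cap q^\perp$. Since $m(w+e)\ge1=\langle w+e,r_i\rangle$, the $r_i$ are minimizers of $w+e$, and hence eigenvectors of it.

If $E=\{0\}$, then $w=0$, and the $r_i$ form a frame by Case (1) above.

Otherwise put $\mu=m_E(w+e)-1\ge0$. By (3.2), $m(w+e+\mu q)=1+\mu$, and this value is attained at some $r_{k+1}\in E$. By Lemma 3.3, $r_{k+1}\in\mathcal E$. Consider

$$w'=(w+e+\mu q)-(1+\mu)e.$$

By Proposition 3.7, $\langle w',a\rangle\ge0$ for all $a\in\mathcal E$, with equality for $a=r_1,\dots,r_{k+1}$. So $w'\in K$, and by induction $w'$ lies in the span of a frame containing $r_1,\dots,r_{k+1}$. That span contains $e$ and $q$, and therefore $w$.

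For a general element of $V$, first add a large multiple of $e\in\operatorname{int}K$. $\square$

## 4. From spectral decompositions to a Jordan product

In this section we use only the conclusions of Propositions 3.5, 3.7 and 3.8. Every $z\in V$ can be written as $\sum_{i=1}^\rho\lambda_ir_i$ with a frame $\{r_i\}$, and $z\in K$ exactly when all $\lambda_i\ge0$. It follows that

$$\mathcal E=\{a\in K\mid \|a\|=\langle e,a\rangle=1\},$$

so $\mathcal E$ is compact.

Our aim is to show that $z^2=\sum\lambda_i^2r_i$ is a quadratic polynomial in $z$. We do so by computing a Laplacian, an idea that goes back to Münzner's work on isoparametric hypersurfaces [13]. The first two lemmas are direct versions of known properties of sets of positive reach [6, 12].

For $a\in\mathcal E$, define the subspace

$$N_a=\mathbb Ra+\operatorname{span}(K\cap a^\perp).$$

**Lemma 4.1.** *Let $a\in\mathcal E$.*

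(a) *A vector lies in $N_a$ if and only if it lies in the span of a frame containing $a$.*

(b) *For $v\in N_a$ and $b\in\mathcal E$, we have $|\langle v,b-a\rangle|\le\|v\|\,\|b-a\|^2$.*

(c) *If $a$ is a local maximizer of $\langle v,\cdot\rangle$ on $\mathcal E$, then $v\in N_a$.*

(d) *The set $\{(a,v)\mid a\in\mathcal E,\ v\in N_a\}$ is closed.*

*Proof.* (a) One direction is clear. For the other, write $v=\lambda a+v_1-v_2$ with $v_1,v_2\in K\cap a^\perp$. By Proposition 3.8, $R(e-a)-v_2\in K\cap a^\perp$ for large $R$. Then $v_1-v_2+R(e-a)\in K\cap a^\perp$, and we apply Proposition 3.8 to this vector.

(b) Write $v=\sum\lambda_ir_i$ with $r_1=a$. The numbers $\langle r_i,b\rangle$ are nonnegative and sum to $1$. Therefore

$$|\langle v,b-a\rangle|=\Big|\sum_{i\ge2}(\lambda_i-\lambda_1)\langle r_i,b\rangle\Big|\le2\|v\|\big(1-\langle a,b\rangle\big)=\|v\|\,\|b-a\|^2 .$$

(c) For large $R$, the point $a$ is a global maximizer of $\langle u,\cdot\rangle$ on $\mathcal E$, where $u=v+Ra$. Then $\langle u,a\rangle e-u\in K\cap a^\perp$. Since $e\in N_a$, we get $v\in N_a$.

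(d) The inequality in (b) passes to limits. It implies that $a$ maximizes $\langle v+2\|v\|a,\cdot\rangle$ on $\mathcal E$, so (c) applies. $\square$

**Lemma 4.2.** *For $a,a'\in\mathcal E$ and $u\in N_{a'}$,*

$$\operatorname{dist}(u,N_a)\le54\,\|u\|\,\|a-a'\|. \tag{4.1}$$

*Moreover, with $d(a)=n-\dim N_a$, there is $c\in V$ such that $\langle c,a\rangle=2+d(a)$ for all $a\in\mathcal E$.*

*Proof.* Fix a unit vector $v\perp N_a$. For $t>0$, let $a_t\in\mathcal E$ be a nearest point to $a+tv$. Put $u_t=a+tv-a_t$ and $\delta(t)=\|u_t\|$. Then $\delta(t)\le t$ and $\|a_t-a\|\le2t$. Also $u_t\in N_{a_t}$, by Lemma 4.1(c).

If $u_t\ne0$, Lemma 4.1(b) gives

$$\delta(t)\le4t^2+t\,\big\langle u_t/\|u_t\|,\,v\big\rangle .$$

By Lemma 4.1(d), it follows that $\delta(t)=o(t)$ as $t\to0$.

Next, take the inner product of $u_{2t}$ with both sides of

$$u_{2t}=2u_t+2(a_t-a_{2t})-(a-a_{2t}),$$

and use Lemma 4.1(b) at $a_{2t}$. We obtain

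$$\delta(2t)\le2\delta(t)+2(6t)^2+(4t)^2,\qquad\text{that is,}\qquad\frac{\delta(2t)}{2t}\le\frac{\delta(t)}t+44t .$$

Summing over $t/2,t/4,\dots$ and using $\delta(t)=o(t)$ gives $\delta(t)\le44t^2$.

Now let $t=\|a-a'\|>0$ and write $tv=u_t+(a_t-a')-(a-a')$. Lemma 4.1(b) at $a'$ yields

$$t\,|\langle u,v\rangle|\le(44+9+1)\,t^2\|u\| .$$

This proves (4.1).

By (4.1) and symmetry, $d(a)=d(a')$ whenever $\|a-a'\|<1/54$. So each set $\mathcal E_k=\{a\in\mathcal E\mid d(a)=k\}$ is compact and open in $\mathcal E$.

Suppose that $\mathcal E_k\neq\emptyset$ and $a\in\mathcal E\setminus\mathcal E_k$, and let $b$ maximize $\langle a,\cdot\rangle$ on $\mathcal E_k$. By Lemma 4.1(c) and (a), $a$ lies in the span of a frame containing $b$. Its coefficients are nonnegative and it is extreme, so it is a member of that frame. Hence $\langle a,b\rangle=0$, and so $a\perp\mathcal E_k$.

Thus the spans of the sets $\mathcal E_k$ are mutually orthogonal. If $P_k$ denotes the orthogonal projection onto the span of $\mathcal E_k$, then $c=\sum_k(2+k)P_ke$ has the required property. $\square$

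For $\varphi\in C^2(\mathbb R)$ and $z=\sum\lambda_ir_i$, put $\varphi(z)=\sum\varphi(\lambda_i)r_i$.

**Lemma 4.3.** *The vector $\varphi(z)$ does not depend on the choice of frame, and $z\mapsto\varphi(z)$ is a locally Lipschitz gradient field. The ordered coefficients $\lambda_1(z)\ge\dots\ge\lambda_\rho(z)$ are well defined and continuous. They are distinct on an open set $U$ of full measure.*

*Proof.* By (F1), $\Pi_K(z-\lambda e)=\sum_i\max\{\lambda_i-\lambda,0\}\,r_i$. So for $\|z\|<R$, Taylor's formula gives

$$\varphi(z)=\varphi(-R)e+\varphi'(-R)(z+Re)+\int_{-R}^R\varphi''(\lambda)\,\Pi_K(z-\lambda e)\,d\lambda .$$

The first assertion now follows from (F1).

Next, we have

$$\lambda_1+\dots+\lambda_k=\max\{\langle z,p\rangle\mid p\in K\cap(e-K),\ \langle e,p\rangle=k\}.$$

Indeed, for such $p$ the numbers $\langle r_i,p\rangle$ lie in $[0,1]$ and sum to $k$, and $p=r_1+\dots+r_k$ attains the bound. So the left side is a convex function of $z$. It has two different subgradients wherever $\lambda_k=\lambda_{k+1}$, and this can happen only on a null set. $\square$

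Near a point of $U$, the frame vector $r_i(z)$ equals $\chi_i(z)$ for a suitable cutoff function $\chi_i$. Hence $r_i(\cdot)$ is locally a Lipschitz gradient field. We recall that the derivative of a gradient field is symmetric at every point where it exists.

**Proposition 4.4.** *The map $Q(z)=z^2$ satisfies $\operatorname{div}Q(z)=\langle c,z\rangle$ almost everywhere.*

*Proof.* By Rademacher's theorem, it is enough to consider a point $z\in U$ at which every $r_i(\cdot)$ is differentiable. Write $\lambda_i=\lambda_i(z)$, $r_i=r_i(z)$ and $A_i=Dr_i(z)$.

*Step 1: $\ker A_i=N_{r_i}$.* If $v\in N_{r_i}$, then $z+tv\in N_{r_i}$. By Lemma 4.1(a), $r_i(z+tv)=r_i$ for small $t$, so $A_iv=0$. Conversely, if $A_iv=0$, then $r_i(z+tv)=r_i+o(t)$, and (4.1) gives

$$|t|\operatorname{dist}(v,N_{r_i})=\operatorname{dist}(z+tv,N_{r_i})=o(t).$$

Thus $\operatorname{rank}A_i=d(r_i)$. In particular $A_iz=0$, so the function $\lambda_i(\cdot)=\langle\cdot,r_i(\cdot)\rangle$ has gradient $r_i$ at $z$. Therefore

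$$\operatorname{div}Q(z)=2\sum_i\lambda_i+\sum_i\lambda_i^2\operatorname{tr}A_i . \tag{4.2}$$

*Step 2: the $A_i$ commute.* Let $\mu\in\mathbb R^\rho$ have distinct entries. For $z'$ near $z$, put

$$\Theta(z')=z'+\sum_i(\mu_i-\lambda_i)\,r_i(z').$$

This map keeps the frame and shifts the coefficients, and $w=\Theta(z)=\sum\mu_ir_i$ lies in $U$. For $w'$ near $w$, let $\tilde r_i(w')$ be the frame vector whose coefficient is near $\mu_i$. Then

$$w'\mapsto w'-\sum_i(\mu_i-\lambda_i)\,\tilde r_i(w')$$

is a Lipschitz local inverse of $\Theta$. It follows that

$$B_\mu=D\Theta(z)=I+\sum_i(\mu_i-\lambda_i)A_i$$

is invertible, and that $\Theta^{-1}$ has derivative $B_\mu^{-1}$ at $w$.

The gradient field $\tilde r_i=r_i\circ\Theta^{-1}$ has derivative $A_iB_\mu^{-1}$ at $w$, so this product is symmetric. Hence $A_i$ commutes with $B_\mu$. Since the admissible $\mu$ are dense, $A_i$ commutes with every $A_j$.

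*Step 3: the joint eigenvalues.* Take a common eigenbasis of the $A_i$. Consider a basis vector whose list of eigenvalues $(\alpha_1,\dots,\alpha_\rho)$ is nonzero. Because $B_\mu$ is invertible, the affine hyperplane

$$\Big\{\mu\ \Big|\ 1+\sum_k(\mu_k-\lambda_k)\alpha_k=0\Big\}$$

lies in the union of the hyperplanes $\{\mu_i=\mu_j\}$. So it equals one of them. For the corresponding pair $i\ne j$, this gives

$$\alpha_i=-\alpha_j=\frac1{\lambda_i-\lambda_j},\qquad\alpha_k=0\quad(k\ne i,j).$$

This basis vector contributes $\lambda_i+\lambda_j$ to the last sum in (4.2). It also contributes $1$ to each of $\operatorname{rank}A_i$ and $\operatorname{rank}A_j$. Summing over the basis and using Lemma 4.2, we conclude that

$$\operatorname{div}Q(z)=\sum_i\big(2+d(r_i)\big)\lambda_i=\langle c,z\rangle. \qquad\square$$

**Proposition 4.5.** *There is a Euclidean Jordan product $\circ$ on $V$ with $z\circ z=Q(z)$, and its cone of squares is $K$.*

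*Proof.* By Lemma 4.3, $Q=\nabla\sigma$ for a function $\sigma$ with $\sigma(0)=0$. This function is positively homogeneous of degree $3$. Since $Q$ is locally Lipschitz, Proposition 4.4 gives $\Delta\sigma=\langle c,\cdot\rangle$ in the sense of distributions. By Weyl's lemma, $\sigma$ is smooth, and by homogeneity it is a cubic form.

Define $x\circ y=\frac12DQ(x)y$. This product is bilinear, $z\circ z=Q(z)$, and $\langle x\circ y,z\rangle$ is symmetric in all three variables. So the product is commutative, and each operator $L_x=x\circ(\cdot)$ is symmetric.

The map $z\mapsto Q(Q(z))$ equals $\varphi(z)$ with $\varphi(t)=t^4$, so it is a gradient field. Its derivative $4L_{z^2}L_z$ is therefore symmetric. Thus $L_{z^2}$ and $L_z$ commute, which is the Jordan identity.

Finally, $Q(z+e)=Q(z)+2z+e$ shows that $e$ is the identity element, and clearly $Q(V)=K$. $\square$

## 5. C-functions generated by invertible functions

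**Theorem 5.1.** *For a proper cone $K$ in a finite-dimensional Euclidean space, the following are equivalent.*

(a) *$K$ is a symmetric cone.*

(b) *$\phi_f$ is a C-function for some generator $f$ in the sense of Definition 2.1.*

(c) *$\phi_f$ vanishes on $\mathcal C$ for some generator $f$.*

(d) *Condition (N) holds.*

*In this case every member of $\mathcal S$ has the form (2.4). The generators in (c) are exactly the maps (2.4) in which each $h_j$ is a nonlinear homeomorphism of $\mathbb R_+$.*

*Proof.* Example 2.3 gives (a)⇒(b), and (b)⇒(c) is trivial. The implication (c)⇒(d) was noted in Section 2. Sections 3 and 4, together with (F3), give (d)⇒(a).

Now assume these conditions, and let $G\in\mathcal S$. Polarizing $Q$ shows that the members of a frame satisfy $r_i\circ r_j=\delta_{ij}r_i$. Repeated use of (2.2) gives

$$G\Big(\sum_i\lambda_ir_i\Big)=\sum_iG_{r_i}(\lambda_i)\,r_i\qquad(\lambda_i\ge0).$$

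Every $r\in\mathcal E$ belongs to a frame, so $G(te)\circ r=G_r(t)r$ for all $t\ge0$. Eigenvectors of the symmetric operator $L_{G(te)}$ with different eigenvalues are orthogonal. Hence $G_r=G_{r'}$ whenever $\langle r,r'\rangle\ne0$.

The extreme rays of an irreducible summand cannot be divided into two nonempty, mutually orthogonal sets. Thus $G_r$ depends only on the summand containing $r$, and $G$ has the form (2.4).

The last assertion follows by applying this to $G=f^{-1}$ and using Example 2.3 for the converse. $\square$

If formula (1.2) is taken literally, with $\theta=a+b$ and the same absolute value in both arguments, then nonlinearity need not be assumed.

**Corollary 5.2.** *Let $f$ be a homeomorphism of $K$ that maps each face onto itself. Let $|\cdot|:V\to K$ be any map that is the identity on $K$. If*

$$\phi(x,y)=f\big(f^{-1}(|x|)+f^{-1}(|y|)\big)-(x+y)$$

*is a C-function for $K$, then $K$ is symmetric.*

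*Proof.* Since $\phi(x,0)=\phi(0,x)$, we have $K=K^*$. For nonzero $x\in K$, the condition $\phi(x,x)\ne0$ says that $f^{-1}(2x)\ne2f^{-1}(x)$. So $f$ is a generator, and Theorem 5.1(c) holds. $\square$

The theorem also rules out repairing the construction by a new decomposition into extreme vectors. Choose one nonzero vector on each extreme ray of $K$. Write each $x\in K$, in any way at all, as a nonnegative combination $\sum\lambda_ic_i$ of distinct chosen vectors, and put $h_K(x)=\sum h(\lambda_i)c_i$. Define $h_{K^*}$ in the same manner. These decompositions need not be orthogonal, unique or continuous.

**Corollary 5.3.** *Let $h:\mathbb R_+\to\mathbb R_+$ be continuous and nonlinear, with $h(0)=0$. Suppose that some injective map $f:D\to V$ satisfies*

$$f\big(h_K(x)+h_{K^*}(y)\big)=x+y\qquad\text{for all }(x,y)\in\mathcal C.$$

*Then $K$ is symmetric.*

*Proof.* The map $G=f^{-1}$ is defined on $\Sigma$, and $G(x+y)=h_K(x)+h_{K^*}(y)$ on $\mathcal C$. So $G=h_K$ on $K$ and $G=h_{K^*}$ on $K^*$. These maps send faces into themselves, and they act on each extreme ray by a rescaling of $h$. Hence $G\in\mathcal S$ and (N) holds. $\square$

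For maps that are not power functions along any extreme ray, such as the logarithmic example of [10], the faces may even be moved.

**Corollary 5.4.** *Let $G$ be a continuous bijection of $D$ onto a convex cone in a finite-dimensional space. Suppose that $G$ satisfies (2.2), maps each face of $K$ and of $K^*$ onto a convex cone, and maps each extreme ray onto a ray. Suppose also that for no extreme vector $r$ of $K$ or $K^*$ is there an exponent $p>0$ with $G(tr)=t^pG(r)$ for all $t\ge0$. Then $K$ is symmetric.*

*Proof.* For $\gamma>0$, put $H_\gamma=G^{-1}(\gamma G(\cdot))$. This map sends each face into itself, so it sends complementary pairs to complementary pairs. For $(x,y)\in\mathcal C$,

$$G\big(H_\gamma(x)+H_\gamma(y)\big)=\gamma G(x)+\gamma G(y)=\gamma G(x+y).$$

Thus $H_\gamma\in\mathcal S$.

On an extreme ray, write $G(tr)=h(t)G(r)$, where $h$ is a homeomorphism of $\mathbb R_+$ with $h(1)=1$. There $H_\gamma$ acts by the continuous function $h^{-1}(\gamma h(\cdot))$. If this function were linear for every $\gamma$, then $h(st)=h(s)h(t)$ for all $s,t>0$, and $h$ would be a power. So (N) holds. $\square$

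**Example 5.5.** For an invertible linear map $A$, a pair $(x,y)$ is complementary for $K$ exactly when $(Ax,A^{-\mathsf T}y)$ is complementary for $AK$. By Theorem 5.1, a generator can yield a C-function after such a change of variables if and only if $K$ is linearly isomorphic to a symmetric cone. Circular and ellipsoidal cones qualify. The following cones do not.

1. *Non-simplicial polyhedral cones.* Polyhedral symmetric cones are simplicial.
2. *The $p$-order cones $\{x_0\ge\|\bar x\|_p\}$ with $n\ge3$, $1<p<\infty$ and $p\ne2$.* A symmetric cone in these dimensions whose boundary rays are all extreme is a Lorentz cone, so its bounded sections are ellipsoids.
3. *The exponential cone, and the power cones $\{x_1,x_2\ge0,\ x_1^\alpha x_2^{1-\alpha}\ge|x_3|\}$ with $0<\alpha<1$ and $\alpha\ne\frac12$.* The only three-dimensional symmetric cones are the orthant and the Lorentz cone.

The power cones become self-dual after a diagonal scaling, so self-duality is not the only obstruction.

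## 6. Conclusion

For generators that preserve faces and are continuous and nonlinear on extreme rays, the construction of complementarity functions from invertible functions extends to the symmetric cones and to no others. A single such generator, additive on complementary pairs, already forces self-duality, the spectral theorem and the Jordan product.

The theorem concerns this construction only. It does not exclude C-functions of other forms on non-symmetric cones, and it does not say which Löwner generators give $\phi_f$ no zeros outside $\mathcal C$. We also leave open whether the face condition can be removed for homeomorphisms of a self-dual cone onto itself. The map in Example 2.5(b) is not onto, and Corollary 5.4 settles only part of this question.
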